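# Blockwise Minimizers of ℓᵖ-Regularized Objectives Are Nearly Sparsest ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

For sufficiently small $p$, the global minimizers of an $\ell^p$ path norm are sparsest ReLU networks. This leaves open how small $p$ must be, and whether such networks can be reached without a global search. We show that local optimality is enough, up to a polylogarithmic factor. If a single-hidden-layer network's $\ell^p$-regularized risk cannot be lowered by exchanging three neurons, then its width is within a polylogarithmic factor of the smallest width that attains the same risk. The comparison is with all networks of path norm at most $\Lambda$, and the exponent is $p=1/\log\Lambda$. The theorem holds for arbitrary square-integrable labels, has no dependence on the input dimension, and assumes nothing about the signs or separation of the neurons. It covers rotation-invariant inputs for networks without biases, and Student $t$ inputs for networks with biases. Exchanges of two neurons do not suffice, and the exponent is optimal up to a factor of order $\log\log\Lambda$. As a consequence, local search on polynomially many samples from the sphere matches the best $k$-neuron network using $k$ times a polylogarithmic number of neurons.

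## 1 Introduction

Finding the smallest network that reaches a prescribed accuracy is a combinatorial problem. Nakhleh and Nowak (2025) gave it a continuous formulation for single-hidden-layer ReLU networks. They proved that every dataset has a threshold $p^*>0$ below which the interpolants of minimal $\ell^p$ path norm are sparsest interpolants. Their motivation was to obtain sparse networks by training.

Two obstacles separate that theorem from this goal. The first is that $p^*$ depends on the data, and their proof gives no efficient way to find it. The second is that the theorem concerns global minimizers, while training makes local changes. For $p<1$ the penalty has infinite slope at zero, so even a network with no hidden neurons is a local minimizer in the usual sense. A useful guarantee must therefore allow some moves of finite size. The question is whether changing a bounded number of neurons at a time is enough, however wide the optimal network is.

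We answer this question for the population risk under two standard input models. We measure sparsity by the number of neurons, a direction that Nakhleh and Nowak propose for the multivariate case. Our contributions are as follows.

1. **Every blockwise minimizer is nearly sparsest.** In Section 3 we prove that a network which no exchange of three neurons can improve has, up to a polylogarithmic factor, the smallest width possible for its risk (Theorem 3.2). The factor does not depend on the dimension or the labels, and the labels need not come from a network.

2. **An explicit exponent and the smallest possible block.** The choice $p=1/\log\Lambda$ works against all networks of path norm at most $\Lambda$. A larger $p$ forces a loss of order $\Lambda^{p/6}$, even for global minimizers. Blocks of two neurons force a loss of order $\Lambda^{1/6}$ for every $p$ (Proposition 3.4).

3. **Training to nearly minimal width.** In Section 4 we show that local search on an empirical $\ell^p$ objective comes within $\varepsilon$ of the best network with $k$ neurons and path norm $B$. It uses $k\cdot\mathrm{polylog}(kB/\varepsilon)$ neurons, polynomially many samples and polynomially many steps. In fixed dimension it runs in polynomial time.

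## 2 Related work

**Globally sparsest networks:** The results of Nakhleh and Nowak (2025) are exact and hold for every finite dataset, but they require global optimality. Lee, Linderoth and Serra (2026) compute sparsest interpolants of small datasets by mixed-integer programming. Deciding whether a given width suffices for interpolation is NP-hard already in dimension two (Froese and Hertrich, 2023). We give up exactness and restrict the input distribution in return for a guarantee on local optima.

**Greedy growth and nonconvex penalties:** Adding one neuron at a time matches any network of path norm $B$ to excess risk $\varepsilon$ with $O(B^2/\varepsilon)$ neurons (Jones, 1992; Barron, 1993; Barron et al., 2008; Bach, 2017). This bound does not improve when the comparison network is narrow. The closest work to ours is that of Pieper and Petrosyan (2020), who study concave penalties with finite slope at zero. They prove that local minimizers have finite width and satisfy a norm-based error bound. They also observe that their notion of local minimality gives no approximation guarantee for $\ell^p$. To our knowledge, no earlier result compares the width of every local optimum with the minimal width for general targets.

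**Teacher–student guarantees:** Spurious local minima occur even for orthogonal teachers and Gaussian inputs (Safran and Shamir, 2018). Positive results typically assume a planted network satisfying sign, separation or isometry conditions (Zhou, Ge and Jin, 2021; Akiyama and Suzuki, 2021; Wang et al., 2022; Fridovich-Keil and Pilanci, 2025). Zheng (2026) removes separation for networks with positive output weights. That algorithm has polynomial complexity in every dimension and returns $O(k\log(2/\varepsilon))$ neurons, but for arbitrary labels it multiplies the approximation error by $O(k^3\log^{9/2}(2k/\varepsilon))$. We allow both signs and obtain leading constant one, with no claim of polynomial time in growing dimension.

**Local search in sparse linear models:** Coordinatewise optimality and forward–backward selection are well studied for finite dictionaries (Shalev-Shwartz, Srebro and Zhang, 2010; Zhang, 2011; Beck and Eldar, 2013; Axiotis and Sviridenko, 2021). Their guarantees relative to the optimal support size depend on restricted condition numbers. These are infinite for the ReLU dictionary, because neurons can be arbitrarily close. We follow the forward–backward pattern, in which insertions control the risk and removals control the size, and replace the condition number by Proposition 3.1. The form of our conclusion resembles the locality gaps for facility location (Arya et al., 2004).

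## 3 Blockwise minimizers of ℓᵖ-regularized neural networks

We consider networks on $\mathbb R^d$, $d\ge2$, with an unpenalized skip connection:
$$
f_\theta(x)=\sum_{i=1}^m v_i(w_i^\top x)_+ + a^\top x. \tag{1}
$$
We write $|\cdot|$ for the Euclidean norm. Only neurons with $v_iw_i\neq0$ are listed, and we rescale them so that $|w_i|=1$. We call $|v_i|$ the *weight* of a neuron and $w_i$ its *direction*. The path norm is $\|\theta\|_1=\sum_i|v_i|+|a|$.

The input follows one of two models.

- **(G)** The law of $x$ is rotation invariant with $\mathbb E xx^\top=I$. Examples are the standard Gaussian and the uniform law on the sphere of radius $\sqrt d$.
- **(T)** We have $x=(\tilde x,1)$, so that the neurons have biases, and $\tilde x\in\mathbb R^{d-1}$ has density proportional to $(1+|\tilde x|^2)^{-(d+2)/2}$. This is the multivariate $t$ law with three degrees of freedom and identity covariance.

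The label $y$ is any random variable, jointly distributed with $x$, such that $\mathbb Ey^2\le1$. We use $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for $L^2$ of the joint law. The objective is
$$
F(\theta)=R(\theta)+\lambda\sum_{i=1}^m|v_i|^p,\qquad R(\theta)=\|y-f_\theta\|^2. \tag{2}
$$
Before rescaling, the penalty is the neuronwise $\ell^p$ path norm $\sum_i|v_iw_i|^p$. At $p=0$ it counts neurons.

The letters $C,c$ denote positive absolute constants. Except in Proposition 3.4, we fix $\Lambda$ larger than a suitable absolute constant and assume
$$
1/\Lambda\le\lambda\le1,\qquad 0\le p\le 1/\log\Lambda. \tag{3}
$$

### 3.1 Exchanges and blockwise minimizers

An *exchange* removes at most three neurons, adds at most three neurons, and resets the skip connection. We call $\theta$ a *blockwise minimizer* if no exchange lowers $F$. In a network of fixed width with at least three inactive neurons, this is optimality for block coordinate descent with blocks of three neurons and the skip connection.

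Algorithms need a tolerance, so we set $\delta=\Lambda^{-12}$. A *shrinkage* replaces $f_\theta$ by $tf_\theta$ for some $t\in[0,1]$. We call $\theta$ an *approximate blockwise minimizer* if all its weights are at least $\Lambda^{-2}$ and no exchange or shrinkage lowers $F$ by more than $\delta$.

### 3.2 A substitute for restricted isometry

Let $\sigma_u(x)=\frac12|u^\top x|$. This differs from $(u^\top x)_+$ by a linear function, which the skip connection absorbs.

The norm of $\sum_ic_i\sigma_{z_i}$ does not control the individual coefficients, since nearby neurons can cancel. It does control functionals of the coefficients that treat nearby neurons alike. For a unit vector $z$ and a scale $\rho>0$, define
$$
[b]_{z,\rho}=\max\{\rho^{-3/2}|b^\top z|,\ \rho^{-1/2}|b|\}.
$$
We call vectors $b_i$ attached to unit vectors $z_i$ *$(\beta,r)$-compatible* if, for all $i,j$ (including $i=j$) and either choice of sign,
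$$
[b_i\mp b_j]_{z_i,\rho}\le\beta\qquad\text{whenever }\rho\ge\max\{r,|z_i\mp z_j|\}. \tag{4}
$$
These are conditions of the type introduced by Whitney (1934), here for gradients that are Hölder continuous with exponent $1/2$ above the resolution $r$.

**Proposition 3.1.** *Let $z_1,\dots,z_n$ be unit vectors, not necessarily distinct, and let $c_1,\dots,c_n\in\mathbb R$. Suppose $L\ge2$, $n+\sum_i|c_i|\le e^L$ and $e^{-L}\le r\le1$. If $b_1,\dots,b_n$ are $(\beta,r)$-compatible and $S=\{i:b_i\ne0\}$, then*
$$
\Big|\sum_ic_i\,b_i^\top z_i\Big|\le C\beta\Big(L^{5/4}\sqrt{|S|}\,\Big\|\sum_ic_i\sigma_{z_i}\Big\|+r^{3/2}\sum_{i\in S}|c_i|+e^{-L}\Big).
$$

The proof is in Appendix A.1. What matters for us is that the dimension does not appear, and that neurons outside $S$ affect the constants only through $L$.

The proof estimates each $z_i$ from Gaussian observations of increasing precision and telescopes over the scales. At each scale it compares the trace and Hilbert–Schmidt norms of a finite-rank operator. That step is a localized form of Vybíral's (2020) variant of the Schur product theorem. Using finite rank to prove inverse inequalities is also the idea behind Peller's treatment of rational approximation (Peller, 2003). Liu, Mao and Xu (2026) prove inverse inequalities for ReLU networks with prescribed directions.

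### 3.3 Sparsity and accuracy of blockwise minimizers

**Theorem 3.2.** *Assume (G) or (T), and (3). Let $\theta$ be a blockwise minimizer, or an approximate one, with $m$ neurons. Put $A=C\log^{5/2}(\Lambda+\|\theta\|_1)$. For every $k\ge1$ and every network $\theta^*$ with at most $k$ neurons and $\|\theta^*\|_1\le\Lambda$,*
$$
R(\theta)+\frac14\|f_\theta-f_{\theta^*}\|^2+\frac{\lambda m}{A}\ \le\ R(\theta^*)+A\lambda k. \tag{5}
$$
*If $p=1/\log\Lambda$, then automatically $A\le C\log^5\Lambda$.*

The following is immediate from (5).

**Corollary 3.3.** *In the setting of Theorem 3.2, let $p=1/\log\Lambda$.*

1. *If $R(\theta^*)\le R(\theta)$, then $m\le Ck\log^{10}\Lambda$.*
2. *If $\mathbb E[y\mid x]=f_{\theta^*}(x)$, then $m\le Ck\log^{10}\Lambda$ and $\|f_\theta-f_{\theta^*}\|^2\le C\lambda k\log^5\Lambda$.*

The first statement compares $\theta$ with networks of the same risk, with no slack in accuracy. The second applies to every teacher of path norm at most $\Lambda$, including those whose neurons nearly cancel.

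The proof is in Appendices A.2 and A.3. It studies the gradient of the correlation between the residual and a candidate neuron. Since inserting three neurons does not help, these gradients are compatible with constant $C\sqrt\lambda$. Since moving an existing neuron does not help, they nearly vanish at the directions of $\theta$. Proposition 3.1 then applies with $|S|\le3k$, whatever $m$ is, and bounds the risk.

To bound the width we use that merging neurons does not help. This forces the neurons into isolated singletons and pairs, each making a local contribution of order at least $\sqrt\lambda$. Those far from the neurons of $\theta^*$ must show up in $\|f_\theta-f_{\theta^*}\|$, and a second application of Proposition 3.1 counts them.

### 3.4 Necessity of the block size and the exponent

**Proposition 3.4.** *Let $x$ be standard Gaussian. For every large $\Lambda$ there is a three-neuron target $y=f_{\theta^*}(x)$, with $\|y\|=1$ and $\|\theta^*\|_1\le\Lambda$, such that the following hold for every $p\in[0,1]$.*

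1. *If $\lambda\ge C\Lambda^{-1/6}$, no network with at most two neurons has a smaller objective than the zero network.*
2. *If $\lambda\ge C\Lambda^{-p/6}$, the zero network is a global minimizer.*

The proof is in Appendix A.4. For the zero network, (5) requires $1\le3A\lambda$. Blocks of two neurons therefore force $A\ge c\Lambda^{1/6}$. Likewise, a polylogarithmic $A$ requires $p=O(\log\log\Lambda/\log\Lambda)$, whatever the block size.

## 4 Training from finitely many samples

In this section $x$ is uniform on the sphere of radius $\sqrt d$ and $|y|\le1$. Fix $k,B\ge1$ and $\varepsilon\in(0,1)$. Let $\mathrm{OPT}$ be the least risk among networks with at most $k$ neurons and path norm at most $B$. Set $\Lambda=C(kB/\varepsilon)^2$, $p=1/\log\Lambda$ and $A_0=C\log^{5/2}\Lambda$. Let $\widehat F$ be the objective (2) with the risk replaced by its average over $N$ independent samples.

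Call an exchange *short* if it raises $\|\theta\|_1$ by at most $\Lambda^3$. A *step* is a short exchange or a shrinkage, followed by deletion of all neurons of weight below $\Lambda^{-2}$.

**Procedure.** Start from the zero network. For $j=1,\dots,\lfloor\log_2\Lambda\rfloor$, set $\lambda=2^{-j}$ and take steps that lower $\widehat F$ by at least $\delta/2$ until none exists. Halt early if $\sum_i|v_i|^p$ has grown by at least $2A_0k+1$ since the start of the current stage.

**Theorem 4.1.** *Let $\zeta\in(0,1)$ and $N\ge d^2\Lambda^C\log(2/\zeta)$. The procedure takes at most $2\Lambda^{12}$ steps. With probability at least $1-\zeta$, its output satisfies*
$$
R(\theta)\le\mathrm{OPT}+\varepsilon,\qquad m\le Ck\log^{7/2}\Lambda.
$$
*For fixed $d$, it can be implemented with a number of real-arithmetic operations polynomial in $\Lambda$ and $N$.*

The proof is in Appendix A.5. Compared with the classical width $O(B^2/\varepsilon)$, the dependence on both $B$ and $1/\varepsilon$ becomes polylogarithmic.

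Finding a step is a nonconvex problem in $O(d)$ variables, like the one-neuron subproblem of conditional gradient methods for weight decay (Bach, 2017). We do not expect polynomial time in growing dimension, since agnostic learning of even one ReLU under Gaussian inputs is hard for statistical query algorithms (Diakonikolas, Kane and Zarifis, 2020).

## 5 Conclusion and Discussion

Under the two input models considered here, near-minimal width is a local property of the $\ell^p$ objective. It can be certified by examining three neurons at a time, with an exponent chosen before seeing the labels.

Our guarantee is approximate, and we have not optimized the powers of the logarithm. We do not know whether a constant factor is possible. The sample size in Theorem 4.1 is polynomial but far above the parameter count $kd$, so the theorem does not cover interpolation of small datasets. Biases under Gaussian inputs, sparsity of individual weights, and deeper networks also remain open.

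## A Proofs of main results

In both input models $\mathbb Exx^\top=I$, and every even, positively homogeneous function $\phi$ of degree one has the same norm as under $N(0,I_d)$. In (G) this follows from polar coordinates. In (T), write $\tilde x=\xi/s$, where $\xi$ is standard Gaussian and $s>0$ is independent with density $\sqrt{2/\pi}\,s^2e^{-s^2/2}$. Then $\phi(x)^2=\phi(\xi,s)^2/s^2$, and the factor $s^{-2}$ turns this density into the half-normal one. Evenness gives the claim.

We write $\operatorname{dist}(z,z')=\min\{|z-z'|,|z+z'|\}$. The norm $[b]_{z,\rho}$ is nonincreasing in $\rho$, and
$$
[b]_{z',\rho}\le3[b]_{z,\rho}\qquad\text{if }\operatorname{dist}(z,z')\le2\rho. \tag{6}
$$

### A.1 Proof of Proposition 3.1

Rescale so that $\beta=1$. Adjoin the triples $(-z_i,c_i,-b_i)$, which preserves compatibility and changes both sides only by constant factors. Sums now run over all $2n$ indices, and $h=\sum_ic_i\sigma_{z_i}$. Applying (4) to $z_i$ and $-z_i$ with $\rho=2$ gives $|b_i|\le1$.

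**Energy at each scale.** Put
$$
M_q=\Big|\sum_ic_iz_i^{\otimes q}\Big|^2,\qquad
\mathcal E(\tau)=\sum_{i,j}c_ic_je^{-\tau|z_i-z_j|^2/2}=\sum_{q\ge0}\frac{e^{-\tau}\tau^q}{q!}M_q.
$$
By symmetry, $M_q=0$ for odd $q$. With $t=z^\top z'$, the arc-cosine formula (Cho and Saul, 2009) reads
$$
\langle\sigma_z,\sigma_{z'}\rangle=\frac1{2\pi}\big(\sqrt{1-t^2}+t\arcsin t\big).
$$
The second derivative of the bracket is $(1-t^2)^{-1/2}$. Hence the coefficient of $t^q$ is at least $c(1+q)^{-5/2}$ for even $q$, and $\|h\|^2\ge c\sum_q(1+q)^{-5/2}M_q$.

Since $\int_1^\infty\tau^{q-5/2}e^{-\tau}d\tau\le Cq!\,(1+q)^{-5/2}$, we obtain $\int_1^\infty\tau^{-5/2}\mathcal E(\tau)\,d\tau\le C\|h\|^2$. Let $\tau_l$ minimize $\mathcal E$ on $[4^{l+1},4^{l+2}]$. Then
$$
\sum_{l\ge0}8^{-l}\mathcal E(\tau_l)\le C\|h\|^2. \tag{7}
$$

**A rank bound at one scale.** Suppose that under $\mathbb P_i$ we observe finitely many independent vectors with laws $N(t_\alpha z_i,I)$, where $\sum_\alpha t_\alpha^2\le2\tau$. Let $\Phi$ be a function of the observations with $|\Phi|\le1$ and $\mathbb P_i(\Phi\ne0)\le\eta$ for all $i\notin S$. We claim that
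$$
\Big|\sum_ic_i\mathbb E_i\Phi\Big|\le\sqrt{|S|\,\mathcal E(\tau)}+(1+\sqrt{|S|})\,\eta\sum_i|c_i|. \tag{8}
$$

By adding an observation that $\Phi$ ignores, we may assume $\sum_\alpha t_\alpha^2=2\tau$. Let $\varphi_i$ be the square root of the joint density under $\mathbb P_i$. Then $(\int\varphi_i\varphi_j)^2=e^{-\tau|z_i-z_j|^2/2}$. With $\chi=\mathbf 1\{\Phi\ne0\}$, define an operator on Lebesgue $L^2$ by
$$
T=\sum_ic_i(\chi\varphi_i)\otimes(\chi\varphi_i).
$$
Multiplication by $\chi$ is a projection, so $\|T\|_{\rm HS}^2\le\mathcal E(\tau)$.

Split $T=T_S+T'$ according to whether $i\in S$. The trace norm of $T'$ is at most $\eta\sum_i|c_i|$, and $T_S$ has rank at most $|S|$. The left side of (8) equals $|\operatorname{tr}(\Phi T)|$, which is at most
$$
\|T_S\|_{\rm tr}+\|T'\|_{\rm tr}\le\sqrt{|S|}\,\big(\|T\|_{\rm HS}+\|T'\|_{\rm tr}\big)+\|T'\|_{\rm tr}.
$$
This proves (8).

**Estimating $b_i$.** Let $r_l=K\sqrt L\,2^{-l}$, where $K$ is a large absolute constant. Let $l_*$ be the last index with $r_l\ge r$, so that $l_*\le CL$ and $r_{l_*}<2r$. Under $\mathbb P_i$, draw independent $Y_l,Y_l'\sim N(2^lz_i,I)$ for $0\le l\le l_*$.

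Let $j_l$ be an index minimizing $|Y_l-2^lz_j|$. Set $\hat b_l=0$ if $z_{j_l}$ is within Euclidean distance $r_l$ of some $z_j$ with $j\notin S$. Otherwise set $\hat b_l=b_{j_l}$. Put $\hat b_{-1}=0$.

A union bound gives $\mathbb P_i(|z_{j_l}-z_i|>r_l)\le2ne^{-K^2L/8}$. Outside this event, $\hat b_l=b_j$ for some $j$ with $|z_j-z_i|\le2r_l$. Therefore
$$
[\hat b_l-b_i]_{z_i,2r_l}\le1,\qquad\text{and}\quad\hat b_l=0\ \text{ if }i\notin S. \tag{9}
$$
Both statements also hold for $l=-1$, because $|b_i|\le1\le r_{-1}$.

**Telescoping.** Let $X_l=2^{-l}(\hat b_l-\hat b_{l-1})^\top Y_l'$. By independence,
$$
\sum_{l=0}^{l_*}\mathbb E_iX_l=\mathbb E_i\,\hat b_{l_*}^\top z_i.
$$
When (9) holds at levels $l$ and $l-1$, the vector $\Delta=\hat b_l-\hat b_{l-1}$ satisfies $|\Delta^\top z_i|\le Cr_l^{3/2}$ and $|\Delta|\le Cr_l^{1/2}$. Given $\Delta$, the variable $X_l-\Delta^\top z_i$ is centered Gaussian with standard deviation $2^{-l}|\Delta|$. It exceeds $r_l|\Delta|$ in absolute value with probability at most $2e^{-K^2L/2}$.

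So for $K$ large, outside an event of $\mathbb P_i$-probability $\eta=e^{-10L}$, we have $|X_l|\le C_1r_l^{3/2}$, and $X_l=0$ if $i\notin S$. Since $\mathbb E_iX_l^2\le C$, clipping $X_l$ at $\pm C_1r_l^{3/2}$ changes its mean by at most $Ce^{-5L}$.

The clipped variable depends only on $Y_{l-1},Y_l,Y_l'$, and $3\cdot4^l\le2\tau_l$. We may thus apply (8) with $\tau=\tau_l$ and sum over $l$. All error terms together are at most $Ce^{-L}$. By Cauchy–Schwarz and (7),
$$
\Big|\sum_ic_i\,\mathbb E_i\hat b_{l_*}^\top z_i\Big|
\le C\sqrt{|S|}\sum_{l=0}^{l_*}r_l^{3/2}\mathcal E(\tau_l)^{1/2}+Ce^{-L}
\le CL^{5/4}\sqrt{|S|}\,\|h\|+Ce^{-L}.
$$
Finally, (9) gives $|\mathbb E_i(\hat b_{l_*}-b_i)^\top z_i|\le Cr^{3/2}\mathbf 1\{i\in S\}+C\eta$. Multiplying by $|c_i|$ and summing completes the proof. ∎

### A.2 Auxiliary lemmas: the residual and the neurons of a blockwise minimizer

For a unit vector $z$ and any $u\in\mathbb R^d$, define
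$$
\Gamma_{z,u}(x)=\tfrac12\operatorname{sgn}(z^\top x)\,u^\top x,\qquad D_{z,u}=\sigma_{z+u}-\Gamma_{z,z+u}.
$$
The function $\Gamma_{z,u}$ is linear in $u$, with $\Gamma_{z,z}=\sigma_z$. Thus $D_{z,u}$ is the remainder after linearizing a neuron at $z$.

**Lemma A.1.** *We have $\|D_{z,u}\|\le C|u|^{3/2}$.*

*Proof.* We may take $x$ Gaussian. Almost surely,
$$
|D_{z,u}(x)|\le|u^\top x|\,\mathbf 1\{|z^\top x|\le|u^\top x|\},
$$
which settles the case $|u|\ge1/2$. Otherwise let $u'$ be the component of $u$ orthogonal to $z$. On the indicated event, $|z^\top x|$ and $|u^\top x|$ are both at most $2|u'^\top x|$. Integrating first over $z^\top x$ gives $\|D_{z,u}\|^2\le C\,\mathbb E|u'^\top x|^3\le C|u|^3$. ∎

For the rest of this subsection, $\theta$ is a blockwise minimizer or an approximate one. Write $f=f_\theta$ and $g=y-f$. An exchange may reset the skip connection, so we regard the neurons as $v_i\sigma_{w_i}$ and choose the sign of each $w_i$ as convenient. Changing $f$ by $\phi$ changes the risk by $\|\phi\|^2-2\langle g,\phi\rangle$. Since $\Lambda$ is large, $p\le1/20$.

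**Lemma A.2 (A priori bounds).** *We have $\|g\|^2\le2$, $\langle g,f\rangle\ge-\lambda$, $|\mathbb E\,gx|\le\sqrt\delta$, and $|v_i|\ge\Lambda^{-2}$ for all $i$. In particular $|v_i|^p\ge e^{-2}$. If $p=1/\log\Lambda$, then $\log(\Lambda+\|\theta\|_1)\le C\log^2\Lambda$.*

*Proof.* Changing $a$ by a vector of length $\sqrt\delta$ gives $|\mathbb E\,gx|\le\sqrt\delta$.

For an exact minimizer, differentiating in $a$ and in each $v_i$ gives $2\langle g,f\rangle=\lambda p\sum_i|v_i|^p\ge0$. Since $\|g\|^2+2\langle g,f\rangle+\|f\|^2\le1$, each of these three terms is at most one. Next, deleting a neuron of weight $s<\Lambda^{-2}$ from any network of risk at most two raises the risk by at most
$$
4s<\lambda s^p. \tag{10}
$$
Such a deletion lowers $F$, so $\theta$ has no such neuron.

For an approximate minimizer the weight bound is part of the definition. Shrinking to zero gives $F(\theta)\le2$, so $\|g\|^2\le2$ and $\|f\|\le3$. Shrinking by the factor $1-\sqrt\delta$ gives $\langle g,f\rangle\ge-5\sqrt\delta\ge-\lambda$.

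In both cases $\lambda p\sum_i|v_i|^p\le2$. For $p=1/\log\Lambda$ this yields $\sum_i|v_i|\le(2\Lambda\log\Lambda)^{\log\Lambda}$. Finally, $|a|\le\|f\|+\sum_i|v_i|$. ∎

Define $J(z)=\frac12\mathbb E[g\operatorname{sgn}(z^\top x)x]$. Then $J$ is odd and $\langle g,\Gamma_{z,u}\rangle=J(z)^\top u$. Also define
$$
\omega(\rho)=\sqrt\lambda\,\big(1+(\sqrt\lambda\,\rho^{-3/2})^p\big).
$$
The function $\omega$ is nonincreasing, and $\rho^{1/2}\omega(\rho)$ is nondecreasing.

**Lemma A.3 (Regularity of the residual).** *Let $z,z'$ be unit vectors.*

1. *If $0<\rho\le2$ and $|u|\le40\rho$, then $|\langle g,D_{z,u}\rangle|\le C\rho^{3/2}\omega(\rho)$.*
2. *If $\rho\ge\max\{1/\Lambda,|z-z'|\}$, then $[J(z)-J(z')]_{z,\rho}\le C\sqrt\lambda$. Moreover $|J(z)|\le C\sqrt\lambda$.*
3. *Every neuron satisfies $|J(w_i)|\le\lambda|v_i|^{p-1}+C\Lambda^{-2}$.*

*Proof.* For the first statement, consider
$$
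\phi=D_{z,u}-\lambda^{-1}D_{z,\lambda u}=\sigma_{z+u}+(\lambda^{-1}-1)\sigma_z-\lambda^{-1}\sigma_{z+\lambda u}.
$$
It has at most three neurons, each of weight at most $81/\lambda$. Lemma A.1 gives $\|\phi\|\le C\rho^{3/2}$ and $\|\phi-D_{z,u}\|\le C\sqrt\lambda\,\rho^{3/2}$. Adding $\pm t\phi$ with $t=\sqrt\lambda\,\rho^{-3/2}$ is an exchange, so
$$
2t|\langle g,\phi\rangle|\le t^2\|\phi\|^2+3\lambda(81t/\lambda)^p+\delta\le C\lambda(1+t^p),
$$
where we used $\lambda^{-p}\le e$. Divide by $2t$, and bound $\langle g,\phi-D_{z,u}\rangle$ by Cauchy–Schwarz.

For the second statement it suffices to treat $\rho\le2$. For $|u|\le\rho$, expanding $\sigma_{z+u}$ at both $z$ and $z'$ gives
$$
(J(z)-J(z'))^\top(z+u)=\langle g,\,D_{z',z+u-z'}-D_{z,u}\rangle.
$$
The right side has absolute value at most $C\sqrt\lambda\,\rho^{3/2}$, because $\omega(\rho)\le C\sqrt\lambda$ for $\rho\ge1/\Lambda$. Taking first $u=0$ and then arbitrary $u$ gives the bound. The choice $z'=-z$, $\rho=2$ bounds $|J(z)|$.

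For the third statement, choose $u$ of length $s=\sqrt\delta$ in the direction of $J(w_i)$. Replace $v_i\sigma_{w_i}$ by $v_i\sigma_{w_i+u/v_i}$. This changes $f$ by $\Gamma_{w_i,u}+v_iD_{w_i,u/v_i}$, which has norm at most $s$. The new weight is at most $|v_i|+s$. Hence
$$
2s|J(w_i)|\le Cs^{3/2}|v_i|^{-1/2}+s^2+\lambda p|v_i|^{p-1}s+\delta.
$$
Now use $s=\Lambda^{-6}$ and $|v_i|\ge\Lambda^{-2}$. ∎

**Changes that cost little risk.** For a small absolute constant $\kappa\in(0,1)$, define the *radius* $\rho_i$ of neuron $i$ by
$$
|v_i|\,\rho_i^{3/2}=\kappa\sqrt\lambda.
$$
Call a function *$i$-small* if it has one of two forms:

- $\Gamma_{z,u}$ with $|u|\le100\kappa\sqrt\lambda$;
- $tD_{z,u}$, where for some $\rho\in(0,1]$ we have $|u|\le40\rho$ and $|t|\rho^{3/2}\le100\kappa\sqrt\lambda\min\{1,(\rho/\rho_i)^{1/2}\}$.

Such a function has norm at most $C\kappa\sqrt\lambda$. By Lemma A.3 and the monotonicity properties of $\omega$, its inner product with $g$ has absolute value at most
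$$
C\kappa\sqrt\lambda\,\omega(\rho_i)=C\kappa\lambda\big(1+(|v_i|/\kappa)^p\big)\le C\sqrt\kappa\,\lambda|v_i|^p.
$$
These constants do not depend on $\kappa$. Fix $\kappa$ so that adding up to three $i$-small functions raises the risk by at most $\frac14\lambda|v_i|^p$. Since $\delta<\frac14\lambda|v_i|^p$, we obtain:

> **(★)** No exchange that changes $f$ by a sum of at most three $i$-small functions lowers $\sum_j|v_j|^p$ by $\frac12|v_i|^p$ or more.

In particular $\rho_i\le1/8$. Otherwise $v_i\sigma_{w_i}=\Gamma_{w_i,v_iw_i}$ would be $i$-small, and deleting it would contradict (★).

Call distinct neurons $i,j$ *linked* if $\operatorname{dist}(w_i,w_j)\le4\max\{\rho_i,\rho_j\}$.

**Lemma A.4 (Merging two neurons).** *If $i\ne j$ and $\operatorname{dist}(w_i,w_j)\le20\max\{\rho_i,\rho_j\}$, then $v_i,v_j$ have opposite signs and their absolute values are within a factor of two. Consequently, each neuron is linked to at most one other.*

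*Proof.* Assume $|v_i|\le|v_j|$ and $|w_i-w_j|\le20\rho_i$. If the conclusion fails, then $t=v_i+v_j$ satisfies $|v_j|/2\le|t|\le2|v_j|$. With $u=v_i(w_i-w_j)/t$,
$$
t\sigma_{w_j+u}-v_i\sigma_{w_i}-v_j\sigma_{w_j}=tD_{w_j,u}-v_iD_{w_j,w_i-w_j}.
$$
The second term on the right is $i$-small with $\rho=\rho_i$. The first is $i$-small with $\rho=\rho_i|v_i|/|v_j|$, since $|u|\le40\rho$ and $|t|\rho^{3/2}\le2\kappa\sqrt\lambda(\rho/\rho_i)^{1/2}$.

The merged neuron has weight at most $|v_i|+|v_j|$. By concavity, merging lowers the sum of $p$-th powers by at least $(2-2^p)|v_i|^p$. This contradicts (★).

Now suppose $i$ is linked to both $j$ and $l$. Then $v_j$ and $v_l$ have the same sign, and $\rho_i\le2\min\{\rho_j,\rho_l\}$. So $\operatorname{dist}(w_j,w_l)\le8\rho_j+8\rho_l$, which contradicts the first statement. ∎

The neurons therefore split into *groups*, each a singleton or a linked pair. For a group $G$, let $z_G$ be the direction of a member of largest weight, and orient any other member toward $z_G$. Write
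$$
\mu_G=\sum_{i\in G}v_iw_i=s_Gz_G+\mu_G^\perp,\qquad H_G(\rho)=|s_G|\rho^{3/2}+|\mu_G^\perp|\rho^{1/2},
$$
where $\mu_G^\perp$ is orthogonal to $z_G$.

**Lemma A.5 (Groups are isolated).** *There are radii $0<\rho_G\le1/2$ such that $|w_i-z_G|\le\rho_G$ for $i\in G$, $H_G(\rho_G)\ge\kappa\sqrt\lambda$, and*
$$
\operatorname{dist}(z_G,z_{G'})>4\max\{\rho_G,\rho_{G'}\}\qquad\text{for }G\ne G'.
$$

*Proof.* For $G=\{i\}$ take $\rho_G=\rho_i$.

Let $G=\{i,j\}$ with $|v_i|\le|v_j|$ and $z=z_G=w_j$. Then
$$
v_i\sigma_{w_i}+v_j\sigma_{w_j}=\Gamma_{z,\mu_G}+v_iD_{z,w_i-z},
$$
and the last term is $i$-small. If $H_G(1/2)<\kappa\sqrt\lambda$, then $|\mu_G|\le3\kappa\sqrt\lambda$, and deleting the pair contradicts (★). So the least $\rho\ge4\rho_i$ with $H_G(\rho)\ge\kappa\sqrt\lambda$ is at most $1/2$. Call it $\rho_G$.

Lemma A.4 gives $|v_i+v_j|\le|v_i|$. Hence $|s_G|\le2|v_i|$ and $|\mu_G^\perp|\le4\rho_i|v_i|$, so $H_G(4\rho_i)\le24\kappa\sqrt\lambda$. By the choice of $\rho_G$,
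$$
H_G(\rho_G)\le24\kappa\sqrt\lambda. \tag{11}
$$

It remains to prove separation. Suppose $\rho_{G'}\le\rho:=\rho_G$ and $\operatorname{dist}(z_G,z_{G'})\le4\rho$. Let $l\in G'$ have direction $z_{G'}$, so that $\rho_l\le\rho$. If $G$ were a singleton, it would be linked to $l$. So $G=\{i,j\}$ as above, and we orient $w_l$ so that $|w_l-z|\le4\rho$.

Put $M=48\kappa\sqrt\lambda\,\rho^{-3/2}$. By (11), $|s_G|\le M/2$ and $|\mu_G^\perp|\le M\rho/2$. Also $M\le6|v_i|$ and $M\le48|v_l|$. The vector
$$
u=\frac{M(w_l-z)+\mu_G^\perp}{M+s_G}
$$
satisfies $|u|\le9\rho$ and $(M+s_G)(z+u)=Mw_l+\mu_G$.

Replace the three neurons $i,j,l$ by the two neurons $(M+s_G)\sigma_{z+u}$ and $(v_l-M)\sigma_{w_l}$. This changes $f$ by
$$
(M+s_G)D_{z,u}-MD_{z,w_l-z}-v_iD_{z,w_i-z},
$$
a sum of three $i$-small functions. The first new neuron has weight at most $2M\le12|v_i|$. For the second, concavity gives
$$
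(|v_l|+M)^p-|v_l|^p\le(49^p-1)(M/48)^p\le(49^p-1)|v_i|^p.
$$
The sum of $p$-th powers thus falls by at least $(3-12^p-49^p)|v_i|^p\ge\frac12|v_i|^p$, contradicting (★). ∎

### A.3 Proof of Theorem 3.2

Write $f^*=f_{\theta^*}$, $W=\Lambda+\|\theta\|_1$ and $L=10\log W$. We first assume $k\le\Lambda$.

**Reduction to an even network.** We have $f^*-f=h_0+a_0^\top x$, where
$$
h_0=\sum_jv_j^*\sigma_{w_j^*}-\sum_iv_i\sigma_{w_i},\qquad|a_0|\le W.
$$
In (G), even and linear functions are orthogonal, and we take $h=h_0$.

In (T), let $z_0$ be the last coordinate vector. Then $a_0^\top x=\Gamma_{z_0,2a_0}(x)$ almost surely, and $|J(z_0)|\le\sqrt\delta$ by Lemma A.2. We take
$$
h=h_0+W^7\big(\sigma_{z_0+2a_0/W^7}-\sigma_{z_0}\big).
$$
The directions of these two *auxiliary* neurons lie within $1/\Lambda$ of $z_0$. Lemma A.1 gives $\|h-(f^*-f)\|\le CW^{-2}$.

In either model,
$$
\|h\|\le\|f^*-f\|+1/\Lambda. \tag{12}
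$$
Since $m\le\Lambda^2W$, the number of neurons in $h$ plus their total weight is at most $e^L$. We apply Proposition 3.1 to $h$ twice.

**Bounding the risk.** Put $r=1/\Lambda$, and call neuron $i$ *light* if $\rho_i>r$. Let $\bar\rho_i=\max\{\rho_i,r\}$. The number $\kappa\sqrt\lambda\,\bar\rho_i^{-3/2}$ is at most $\min\{|v_i|,\Lambda^{3/2}\}$, and $\Lambda^{-2}\le\sqrt\lambda\,r^{3/2}$. So Lemma A.3(3) gives
$$
|J(w_i)|\le C\sqrt\lambda\,\bar\rho_i^{3/2}. \tag{13}
$$

Mark each light neuron $i$ with $\operatorname{dist}(w_i,w_j^*)\le\rho_i$ for some $j$, and mark any light neuron linked to one of these. Neurons marked directly by the same $j$ are pairwise linked. By Lemma A.4, at most $2k$ neurons are marked.

Assign the vector $J(z)$ to each neuron of $\theta^*$ and each marked neuron, where $z$ is its direction. Assign zero to all other neurons of $h$. We claim this assignment is $(C\sqrt\lambda,r)$-compatible.

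Since $J$ is odd, we may absorb the sign in (4) into the directions. For two neurons that are both assigned their value of $J$, the claim is Lemma A.3(2). Otherwise suppose $z$ is assigned $J(z)$, $z'$ is assigned zero, and $\rho\ge\max\{r,|z-z'|\}$. By Lemma A.3(2) and (6), it suffices to show that $[J(z')]_{z',\rho}\le C\sqrt\lambda$. There are two cases.

- Suppose $z'=\pm w_i$ for an unmarked neuron $i$. If $i$ is not light, then $\rho\ge r=\bar\rho_i$. If $i$ is light, the marking rule gives $|z-z'|>\rho_i$. In both cases $\rho\ge\bar\rho_i$, and (13) applies.
- Suppose $z'$ is auxiliary. Compare $J(z')$ with $\pm J(z_0)$ using Lemma A.3(2), and note that $|J(z_0)|\le\sqrt\lambda\,r^{3/2}$.

For this assignment $|S|\le3k$, and
$$
r^{3/2}\sum_{i\in S}|c_i|\le\Lambda^{-1/2}+2k\kappa\sqrt\lambda\le3k\sqrt\lambda.
$$
The sum bounded by Proposition 3.1 is
$$
\Big\langle g,\sum_jv_j^*\sigma_{w_j^*}\Big\rangle-\sum_{i\text{ marked}}v_iJ(w_i)^\top w_i.
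$$
By (13), each marked term has absolute value at most $C\lambda$. By Lemma A.2, the linear part of $f^*$ contributes at most $\Lambda\sqrt\delta\le\lambda$ to $\langle g,f^*\rangle$, and $\langle g,f\rangle\ge-\lambda$. Therefore
$$
\langle g,f^*-f\rangle\le CL^{5/4}\sqrt{\lambda k}\,\|h\|+C\lambda k.
$$
Combine this with (12) and the identity $R(\theta)-R(\theta^*)+\|f^*-f\|^2=2\langle g,f^*-f\rangle$. The arithmetic–geometric mean inequality gives
$$
R(\theta)+\tfrac12\|f^*-f\|^2\le R(\theta^*)+CL^{5/2}\lambda k. \tag{14}
$$

**Bounding the width.** Call a group $G$ *free* if $\operatorname{dist}(z,z_G)>2\rho_G$ for every direction $z$ of $\theta^*$ and every auxiliary direction. By Lemma A.5, each such $z$ excludes at most one group. The number $q$ of free groups therefore satisfies $m\le2(q+k+2)$.

To each member of a free group assign
$$
b_G=\rho_G^{3/2}\operatorname{sgn}(s_G)\,z_G+\rho_G^{1/2}\,\mu_G^\perp/|\mu_G^\perp|,
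$$
with $0/0=0$. Assign zero to all other neurons of $h$. Then $[b_G]_{z_G,\rho_G}\le2$ and $b_G^\top\mu_G=H_G(\rho_G)\ge\kappa\sqrt\lambda$.

This assignment is $(12,r)$-compatible for every $r>0$. Indeed, two members of one group have equal vectors. In every other instance of (4) involving a member of a free group $G$, the two signed directions are at least $\rho_G$ apart. This follows from freeness, from Lemma A.5, or, for opposite signs within one group, from $\rho_G\le1/2$. Thus $\rho\ge\rho_G$, and by (6) each of the two vectors contributes at most $6$.

Apply Proposition 3.1 with $r=W^{-2}$ and $|S|\le2q$. It gives
$$
q\kappa\sqrt\lambda\le CL^{5/4}\sqrt q\,\|h\|+C/\Lambda.
$$
Using (12) and $m\le2(q+k+2)$, we obtain
$$
\lambda m\le CL^{5/2}\big(\|f^*-f\|^2+\lambda k\big). \tag{15}
$$

**Conclusion.** Take $A$ to be a large multiple of $L^{5/2}$. Dividing (15) by $A$ and adding (14) gives (5).

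If $k>\Lambda$, then $\lambda k\ge1$. Inequality (5) for the zero comparison network gives $\lambda m/A\le1+A\lambda$. Also $R(\theta)\le2$ and $\frac14\|f^*-f\|^2\le1+R(\theta^*)$. So (5) holds after enlarging $A$ by a constant factor.

The bound on $A$ for $p=1/\log\Lambda$ follows from Lemma A.2. ∎

**Remark A.6.** For an approximate minimizer, the proof of (14) uses only shrinkages and short exchanges. Lemma A.4 is needed there only among light neurons, whose weights are at most $\Lambda^{3/2}$. The smallest scale in its proof is then $\rho_j^{3/2}\rho_i^{-1/2}\ge\Lambda^{-3/2}$. At such scales the insertions in Lemma A.3(1) raise the path norm by at most $C\lambda^{-1/2}\Lambda^{9/4}\le\Lambda^3$. The remaining exchanges raise it by at most $C\Lambda^{3/2}$.

### A.4 Proof of Proposition 3.4

For $0<\tau<1$, let
$$
\phi(x)=(x_1+\tau x_2)_++(x_1-\tau x_2)_+-2(x_1)_+=(\tau|x_2|-|x_1|)_+.
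$$
This function is even, it is nonzero with probability at most $\tau$, and $\|\phi\|\ge c\tau^{3/2}$. With $\tau=C\Lambda^{-2/3}$, the target $y=\phi/\|\phi\|$ has path norm at most $\Lambda$.

Consider a network with even part $h$ and total weight $s=\sum_i|v_i|$. By Hölder's inequality,
$$
1-R(\theta)\le2\langle y,h\rangle-\|h\|^2\le2\tau^{1/4}\|h\|_{L^4}-\|h\|^2. \tag{16}
$$
If $s=0$ there is no gain over the zero network. Otherwise the penalty is at least $\lambda s^p$. Since $\|h\|_{L^4}\le s$, the gain in risk is at most $\min\{1,2\tau^{1/4}s\}\le(2\tau^{1/4}s)^p$. This proves the second statement.

For at most two neurons we have $\|h\|_{L^4}\le C\|h\|$. This is clear when the signs agree. For opposite signs, use
$$
|\sigma_u-\sigma_{u'}|=\tfrac12\min\{|(u-u')^\top x|,\,|(u+u')^\top x|\}.
$$
With $b=\min\{|u-u'|,|u+u'|\}$, this function has $L^4$ norm at most $b$ and is at least $cb$ with probability at least $1/2$.

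So (16) bounds the gain by $C\min\{\tau^{1/2},\tau^{1/4}s\}\le C\tau^{1/4}s^p$. This proves the first statement. ∎

### A.5 Proof of Theorem 4.1

**Number of steps and uniform convergence.** The empirical objective starts at a value of at most one. It never increases, including when $\lambda$ is halved. So there are at most $2/\delta=2\Lambda^{12}$ steps, and every network visited or examined has path norm at most $W=\Lambda^{16}$.

These networks are bounded by $W\sqrt d$ and have Rademacher complexity at most $CW\sqrt{d/N}$. The contraction and bounded-difference inequalities (Bartlett and Mendelson, 2002) show that, with probability at least $1-\zeta$, their empirical and population risks differ uniformly by at most
$$
CW^2d\sqrt{\log(2/\zeta)/N}\le\delta/16.
$$
We work on this event.

**Risk.** Let $\theta_j$ be the network at the end of a completed stage $j$. Suppose a short exchange or shrinkage lowered its population objective by more than $\delta$. By (10), the subsequent deletions could only lower it further. The resulting step would lower $\widehat F$ by more than $\delta/2$, a contradiction.

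Remark A.6 and (14) therefore give
$$
R(\theta_j)\le\mathrm{OPT}+A_0k\,2^{-j}.
$$
This also holds for the initial zero network $\theta_0$. If all stages are completed, the excess risk is at most $2A_0k/\Lambda\le\varepsilon$. If the procedure halts during stage $j$, monotonicity of $\widehat F$ gives
$$
R(\theta)\le R(\theta_{j-1})-2^{-j}(2A_0k+1)+\delta/8\le\mathrm{OPT}.
$$

**Width.** One step raises $\sum_i|v_i|^p$ by at most $3W^p=3e^{16}$. The halting rule thus ensures that the output has $\sum_i|v_i|^p\le(2A_0k+1)\log_2\Lambda+C$. Each neuron contributes at least $e^{-2}$, so $m\le Ck\log^{7/2}\Lambda$.

**Fixed dimension.** Write each new neuron as $\pm(u^\top x)_+$. Round the coordinates of $u$, the coordinates of the new skip connection, and any shrinkage factor toward zero, on a grid of mesh $\Lambda^{-C}/d$. Rounding increases neither the penalty nor the path norm, and it changes the risk by at most $\delta/4$. A population improvement of more than $\delta$ therefore still yields an empirical improvement of more than $\delta/2$. So the proof above remains valid when steps are restricted to the grid. Since $m\le6\Lambda^{12}$ throughout, each step can be found by enumerating $\Lambda^{O(d)}$ candidates. ∎
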